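\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\Eg}{\mathbb{E}_{g}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A short proof of randomness extraction via the
information spectrum collision entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe bounded the relative entropy between a two-universally hashed
classical-quantum state and an ideal key in terms of the information
spectrum collision entropy $R_\epsilon$. We give a short proof of that
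theorem. The side information is measured with the projection that defines
$R_\epsilon$, at the cost of one binary entropy. One outcome is handled by
counting collisions, and the other is discarded. In finite dimensions the
proof needs only scalar inequalities and the textbook bounds on the entropy
of a mixture. It also strengthens the theorem: the term depending on the
dimension of the side information and the term of order $\epsilon^{1/2}$
both disappear.
\end{abstract}

\begin{IEEEkeywords}
Randomness extraction; Two-universal hashing; Quantum collision entropy
\end{IEEEkeywords}

\section{Introduction}
Let a classical source $X$ be correlated with a quantum system $B$.
To extract a key, one draws a function $G:\cX\to\cS$ from a two-universal
family~\cite{cw79}, independently of $XB$, and sets $S=G(X)$. The key should
look uniform to an observer who holds $B$ and $G$. We measure the deviation
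from this ideal by a relative entropy, written $D(S|BG)_\sigma$.

For classical side information, Bennett, Brassard, Cr\'epeau and
Maurer~\cite{bbcm95} controlled this deviation by the collision entropy.
Watanabe~\cite{w17} introduced a quantum counterpart $R_\epsilon$ of their
entropy, smoothed by means of a spectral projection on $B$. The main theorem
of that work~\cite[Theorem~3]{w17} states that, for $\epsilon\ge0$,
\begin{align}
\label{old}
D(S|BG)_\sigma\le\epsilon\log_2(d|\cS|)+\eta_0(\epsilon)
+\frac{\delta+\epsilon+\epsilon^{1/2}}{\ln2}.
\end{align}
Here $d=\mathrm{rank}\,\rho_B$ and $\delta=|\cS|2^{-R_\epsilon(X|B)_\rho}$,
while $\eta_0(\epsilon)$ equals $-\epsilon\log_2\epsilon$ for
$\epsilon\le1/2$ and $1/2$ otherwise. The proof in~\cite{w17}, which is the
only one we know of, applies Jensen's operator inequality to a regularized
logarithm with operator-valued weights. It then estimates two remainders,
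which arise because the projection truncates $\rho_B$ and need not commute
with it.

Related bounds are known for other entropies. The closest in method is due
to Hayashi~\cite[Section~IV]{h12}, who converted Renner's collision
estimate~\cite{r05} into a bound on the relative entropy and used Fannes'
inequality for smoothing. Cheng, Gao, Hirche, Huang and Liu~\cite{cghhl25}
obtained dimension-free bounds in terms of unsmoothed R\'enyi entropies from
an operator layer cake theorem. For the trace distance, sharp bounds based
on measured smooth entropies appear in~\cite{rt26,rc26}. These bounds are
not formulated in terms of $R_\epsilon$.

This paper makes three contributions.
(i) We prove (\ref{old}) by the classical strategy of separating good from
bad side information (Theorem~\ref{main}). The point is to measure $B$
\emph{before} estimating any logarithm, so that neither Jensen's operator
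inequality nor the two remainders occur. The hashing estimate that is then
needed (Proposition~\ref{hash}) is essentially that of~\cite{r05,h12}, and
we prove it in full.
(ii) The same proof removes the terms $\epsilon\log_2d$ and
$\epsilon^{1/2}/\ln2$ from (\ref{old}).
(iii) Since $d$ is absent, the bound passes to separable Hilbert spaces and
to the optimized entropy $\bar R_\epsilon$ of~\cite{w17}
(Corollaries~\ref{sep} and~\ref{opt}).

\section{Preliminaries}
Hilbert spaces are finite-dimensional until Section~\ref{ext}. Inverses are
taken on supports, and $0\log_20=0$. For Hermitian $T$, we write
$\{T\le0\}$ for its spectral projection for $(-\infty,0]$. For $A,A'\ge0$,
not necessarily normalized, put
\begin{align*}
H(A)&=-\Tr[A\log_2A],\\
D(A\Vert A')&=\Tr[A(\log_2A-\log_2A')],
\end{align*}
the latter when $\mathrm{supp}\,A\subset\mathrm{supp}\,A'$.
The binary entropy is $h(q)=-q\log_2q-(1-q)\log_2(1-q)$.

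The one fact we quote for the main proof is that, for states
$\tau_0,\tau_1$ and $q\in[0,1]$, the difference
\[
H\big((1-q)\tau_0+q\tau_1\big)-(1-q)H(\tau_0)-qH(\tau_1)
\]
lies between $0$ and $h(q)$~\cite[Sections~11.3.5 and~11.3.6]{nc00}.
Since $H(tA)=tH(A)-\Tr[A]\,t\log_2t$, this says that for $A,A'\ge0$,
\begin{align}
\label{sub}
H(A+A')&\le H(A)+H(A'),\\
\label{conc}
H(A)+H(A')&\le H(A+A')+h(\Tr[A']),
\end{align}
where (\ref{conc}) assumes $\Tr[A+A']=1$. Given a state $\tau$ and
projections with $P+Q=\id$, take $A=\tau^{1/2}P\tau^{1/2}$ and
$A'=\tau^{1/2}Q\tau^{1/2}$. These have the same eigenvalues as $P\tau P$
and $Q\tau Q$, so we obtain the familiar bounds for a binary measurement
(cf.~\cite{l72}),
\begin{align}
\label{pinch}
H(\tau)\le H(P\tau P)+H(Q\tau Q)\le H(\tau)+h(\Tr[Q\tau]).
\end{align}

Throughout, $\cX$ and $\cS$ are finite sets, $M=|\cS|$, and $\cG$ is a
two-universal family of functions $\cX\to\cS$. This means that a uniformly
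random $G\in\cG$ satisfies
\begin{align}
\label{univ}
\Pr[G(x)=G(x')]\le1/M\quad\text{whenever }x\ne x'.
\end{align}
The average over $g\in\cG$ is denoted by $\Eg$. We absorb the probabilities
into the operators and write a classical-quantum state as
\[
\rho_{XB}=\sum_x\proj{x}\otimes a_x,
\qquad a_x\ge0,\qquad\sum_xa_x=\rho_B.
\]
Hashing with a fixed $g$ produces the state
\[
\sigma_g=\sum_s\proj{s}\otimes a_{sg},
\qquad a_{sg}=\sum_{x\in g^{-1}(s)}a_x,
\]
and hashing with an independent $G$ produces
$\sigma_{SBG}=\Eg\,\sigma_g\otimes\proj{g}$. With $\pi$ denoting maximally
mixed states, its distance from uniform is
\begin{align}
\nonumber
D(S|BG)_\sigma&=D(\sigma_{SBG}\Vert\pi_S\otimes\rho_B\otimes\pi_G)\\
\label{dist}
&=\log_2M+H(\rho_B)-\Eg\sum_sH(a_{sg}).
\end{align}

\section{Randomness extraction}
We recall the entropy that appears in (\ref{old}).

\begin{definition}[Watanabe~\cite{w17}]
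\label{def}
For a state $\rho_{XB}$, let $\Lambda_B=\Tr_X[\rho_{XB}^2]$. Given
$\epsilon\ge0$, call a real number $\lambda$ admissible if
\[
\Tr\big[\{\Lambda_B-2^{-\lambda}\rho_B^2\le0\}\rho_B\big]\ge1-\epsilon.
\]
The information spectrum collision entropy $R_\epsilon(X|B)_\rho$ is the
supremum of the admissible $\lambda$.
\end{definition}

For a classical-quantum state, $\Lambda_B=\sum_xa_x^2$.
We first treat hashing without smoothing.\footnote{%
The two inequalities in (\ref{quad}) are forms of known comparisons between
the relative entropy and two R\'enyi divergences of order~2; see
\cite[Lemmas~3 and~4]{h12}. The collision count that follows them is
Renner's~\cite[Lemma~5.4.3]{r05}.}

\begin{proposition}
\label{hash}
Let $b_x\ge0$ for $x\in\cX$, and put $b=\sum_xb_x$ and
$b_{sg}=\sum_{x\in g^{-1}(s)}b_x$. Then
\[
\Eg\sum_sD(b_{sg}\Vert b/M)\le\frac{M}{\ln2}\sum_x\Tr[b_x^2b^{-1}].
\]
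\end{proposition}

\begin{proof}
For $A\ge0$ and $W>0$ we have
\begin{align}
\label{quad}
\begin{split}
(\ln2)D(A\Vert W^{-2})+\Tr[A]&\le\Tr[AWAW]\\
&\le\Tr[A^2W^2].
\end{split}
\end{align}
Indeed, in an eigenbasis of $A$ with eigenvalues $\alpha_i$, the middle
expression is $\sum_{i,j}\alpha_i\alpha_j|W_{ij}|^2$. The second inequality
follows from $2\alpha_i\alpha_j\le\alpha_i^2+\alpha_j^2$. For the first,
concavity of the scalar logarithm gives $(\ln W)_{ii}\le\ln W_{ii}$, so the
left-hand side is at most
\[
\sum_{i:\alpha_i>0}\alpha_i\big(1+\ln(\alpha_iW_{ii}^2)\big)
\le\sum_i\alpha_i^2W_{ii}^2,
\]
which is the diagonal part of the middle expression.

Now restrict to the support of $b$ (the case $b=0$ is trivial) and take
$W=(b/M)^{-1/2}$. The numbers $t_{xx'}=\Tr[b_xWb_{x'}W]$ are nonnegative,
as $b_x\ge0$ and $Wb_{x'}W\ge0$, and their sum is $\Tr[bWbW]=M\Tr[b]$.
Hence (\ref{univ}) and (\ref{quad}) give
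\begin{align*}
&(\ln2)\,\Eg\sum_sD(b_{sg}\Vert b/M)\\
&\quad\le\sum_{x,x'}\Pr[G(x)=G(x')]\,t_{xx'}-\Tr[b]\\
&\quad\le\sum_xt_{xx}\le M\sum_x\Tr[b_x^2b^{-1}].\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{main}
Let $\rho_{XB}$ be a classical-quantum state, and let $\sigma_{SBG}$ be
obtained from it by an independent two-universal hash function
$G:\cX\to\cS$. For $\epsilon\ge0$, put
$\delta=|\cS|2^{-R_\epsilon(X|B)_\rho}$ and
$\epsilon_0=\min\{\epsilon,1/2\}$. Then
\begin{align}
\label{new}
D(S|BG)_\sigma\le\epsilon\log_2|\cS|+h(\epsilon_0)+\frac{\delta}{\ln2}.
\end{align}
In particular, (\ref{old}) holds.
\end{theorem}

\begin{proof}
Write $\rho=\rho_B$. For an admissible $\lambda$, let
$P=\{\Lambda_B-2^{-\lambda}\rho^2\le0\}$, $Q=\id-P$ and $q=\Tr[Q\rho]$.
Then $q\le\epsilon$ and
\begin{align}
\label{hyp}
\sum_xPa_x^2P\le2^{-\lambda}P\rho^2P.
\end{align}
Put $b_x=Pa_xP$, so that $b=P\rho P$ and $\Tr[b]=1-q$.

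First, we measure $B$. Apply the left half of (\ref{pinch}) to $\rho$, and
the right half to each $\sigma_g$ with the projections $\id\otimes P$ and
$\id\otimes Q$. Then (\ref{dist}) yields
\begin{align*}
D(S|BG)_\sigma\le{}&\log_2M+h(q)\\
&+\Big[H(b)-\Eg\sum_sH(b_{sg})\Big]\\
&+\Big[H(Q\rho Q)-\Eg\sum_sH(Qa_{sg}Q)\Big].
\end{align*}
The second bracket is at most $0$ by (\ref{sub}), since $\sum_sa_{sg}=\rho$.
The first equals $\Eg\sum_sD(b_{sg}\Vert b/M)-(1-q)\log_2M$, to which
Proposition~\ref{hash} applies.

Next, we bound the sum in that proposition. Since $b^{-1}=Pb^{-1}P$, we have
$b^{-1}\rho b^{-1}=b^{-1}$, and so $\Pi=\rho^{1/2}b^{-1}\rho^{1/2}$ is a
projection. By $b_x^2\le Pa_x^2P$ and (\ref{hyp}),
\[
\sum_x\Tr[b_x^2b^{-1}]\le2^{-\lambda}\Tr[\rho^2b^{-1}]
=2^{-\lambda}\Tr[\rho\Pi]\le2^{-\lambda}.
\]
Altogether,
\begin{align}
\label{core}
D(S|BG)_\sigma\le q\log_2M+h(q)+\frac{M2^{-\lambda}}{\ln2}.
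\end{align}
As $q\le\epsilon$ and $h(q)\le h(\epsilon_0)$, letting $\lambda$ tend to
$R_\epsilon(X|B)_\rho$ through admissible values proves (\ref{new}).

Finally, (\ref{new}) implies (\ref{old}) because
$h(\epsilon_0)\le\eta_0(\epsilon)+\epsilon/\ln2$. For $\epsilon\le1/2$ this
is $-(1-\epsilon)\ln(1-\epsilon)\le\epsilon$, and for $\epsilon>1/2$ the
right-hand side exceeds $1$.
\end{proof}

If $P$ commutes with every $a_x$, the measurement changes no entropy and
the term $h(q)$ does not arise. For classical side information the proof
therefore returns the bound $\epsilon\log_2|\cS|+\delta/\ln2$
of~\cite{bbcm95}, in the form quoted in~\cite{w17}. Quantum side information
adds at most $h(\epsilon_0)$ to that bound.

The two proofs also use two-universality differently. We apply (\ref{univ})
to the nonnegative numbers $t_{xx'}$. In~\cite{w17} it is applied to the
operators $Pa_xa_{x'}P$, summed over $x\ne x'$. That step is valid when
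equality holds in (\ref{univ}), but it can fail otherwise.\footnote{%
Take $\cX=\cS=\{0,1\}$, let $\cG$ contain only the identity, and let
$a_0=\proj{0}/2$ and $a_1=\proj{+}/2$, where
$|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$. For $\epsilon=0$ we have $P=\id$,
and the step asserts that $a_0a_1+a_1a_0\ge0$. This matrix has a negative
determinant.}
Theorem~\ref{main} confirms that (\ref{old}) is nevertheless true for every
two-universal family.

\section{Extensions}
\label{ext}
We record two consequences of the absence of $d$ from (\ref{new}). Both use
the fact that the derivation of (\ref{core}) applies to \emph{any}
projection $P$ satisfying (\ref{hyp}), with $q=1-\Tr[P\rho_B]$. They also
use two standard properties of the relative entropy of states: it is
jointly lower semicontinuous in the trace norm, and it does not increase
under a partial trace~\cite{op93}.

\begin{corollary}
\label{sep}
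The implication from (\ref{hyp}) to (\ref{core}), and hence
Theorem~\ref{main}, holds when $\cH_B$ is separable. (If no $\lambda$ is
admissible, then $\delta=\infty$.)
\end{corollary}

\begin{proof}
Choose finite-rank projections $P_n\le P$ converging strongly to $P$.
Choose finite-rank projections $E_n$ converging strongly to $\id$ such that
$E_nP_n=P_n$ and $E_n\rho P_n=\rho P_n$. Then
\begin{align*}
\sum_xP_n(E_na_xE_n)^2P_n&\le\sum_xP_na_x^2P_n
\le2^{-\lambda}P_n\rho^2P_n\\
&=2^{-\lambda}P_n(E_n\rho E_n)^2P_n.
\end{align*}
For large $n$, the finite-dimensional state with blocks
$E_na_xE_n/\Tr[E_n\rho]$ thus satisfies (\ref{hyp}) with $P_n$, and so it
satisfies (\ref{core}) with $q_n=1-\Tr[P_n\rho]/\Tr[E_n\rho]$. These states
tend to $\rho_{XB}$ in the trace norm, and $q_n\to q$. Lower semicontinuity
gives (\ref{core}) for $\rho_{XB}$.
\end{proof}

Following~\cite{w17}, let $\bar R_\epsilon(X|B)_\rho$ be the supremum of
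$R_\epsilon(X|BC)_\rho$ over all extensions $\rho_{XBC}$ of $\rho_{XB}$,
where we take $\cH_C$ to be separable. The rank of $\rho_{BC}$ is unbounded
in this supremum, and an extension need not be classical on $X$.

\begin{corollary}
\label{opt}
For a classical-quantum state $\rho_{XB}$ with $\cH_B$ separable,
inequality (\ref{new}) holds with
$\delta=|\cS|2^{-\bar R_\epsilon(X|B)_\rho}$.
\end{corollary}

\begin{proof}
Given an extension, put $c_{xx'}=\langle x|\rho_{XBC}|x'\rangle$. The
classical-quantum state $\sum_x\proj{x}\otimes c_{xx}$ has marginals
$\rho_{XB}$ and $\rho_{BC}$, and
\[
\sum_xc_{xx}^2\le\sum_{x,x'}c_{xx'}c_{xx'}^\dagger=\Lambda_{BC}.
\]
Hence, if $\lambda$ is admissible for the extension, this state satisfies
(\ref{hyp}) with $P=\{\Lambda_{BC}-2^{-\lambda}\rho_{BC}^2\le0\}$, and
$q\le\epsilon$. Apply (\ref{core}), trace out $C$, and optimize over
$\lambda$ and the extension.
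\end{proof}

\section{Concluding remarks}
The proof of Theorem~\ref{main} consists of one measurement, one collision
count and the observation that $\rho^{1/2}(P\rho P)^{-1}\rho^{1/2}$ is a
projection. We have not revisited the separate results of~\cite{w17} on the
asymptotics of $\bar R_\epsilon$. The only remaining difference between
(\ref{new}) and the classical bound is the term $h(\epsilon_0)$, and we do
not know whether it is necessary.

\end{document}
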